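# A sharp threshold for distributed certification of covariance bounds in stochastic MPC of linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed stochastic model predictive control tightens constraints with local bounds on the error covariance. A common bound inflates every coupling by the square root of the number of neighbors. We study how much of this conservatism is unavoidable. We consider linear networks with white noise and at most $d\ge2$ subsystem states entering each local update. We allow every deterministic design condition that can be checked from nearby model data and finitely many bits of auxiliary variables. Suppose that each local covariance is at most $g$ times the local noise covariance. If $g<d/(d-1)$, a test of fixed radius certifies the covariances to any prescribed accuracy. If $g>d/(d-1)$, there are graphs with $M$ subsystems on which every test of fixed radius needs $\Omega(\sqrt M/\log^{3/2}M)$ bits per subsystem, even to certify stability. If the bound $g$ is assumed after multiplying all couplings by $\theta\ge1$, tests of size-independent cost exist for every $g$ exactly when $\theta\ge\sqrt d$. For $\theta>1$ and bounded subsystem dimensions, a sampling procedure with a small failure probability needs only polylogarithmic communication.

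## I. Introduction

Stochastic Model Predictive Control (SMPC) often enforces chance constraints by tightening them with a Probabilistic Reachable Set (PRS) of the prediction error [2]. Analytical methods obtain the PRS from the error covariance, which solves a Lyapunov equation. In a network this solution is generally dense, and no subsystem knows the model needed to compute it.

Distributed SMPC therefore uses upper bounds that neighbors can establish among themselves. The tracking scheme of Mark and Liu [1] adopts a block diagonal bound from [3], in which the couplings of subsystem $i$ are multiplied by $\sqrt{|\mathcal N_i|}$. They identify this bound as one source of conservatism. The tightening determines which references are admissible, and the bound can diverge for a stable network. It is natural to ask whether richer local conditions, with larger neighborhoods or more auxiliary variables, can remove the loss at a cost that is independent of the network size.

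#### Similar work

Distributed synthesis with separable Lyapunov functions is developed in [4]. For positive systems, local stability conditions are lossless [5]. Peng and Liu [6] characterize the best stability certificate that uses a fixed set of reported information. Ruozzi and Tatikonda [7] explain limits of message passing for quadratic minimization through graph covers. In the present paper the subsystems know the whole graph, and their auxiliary variables may depend arbitrarily on the whole model. Only the size of these variables is restricted.

This model and the splicing argument in Lemma 1 come from local certification [8], [9], which has also been applied to finite-state dynamics [10]. Protecting a signal by spreading it over a bundle of wires goes back to von Neumann [11], and fan-in thresholds are known for noisy Boolean circuits [12]. Our upper bound is a finite-step small-gain argument in the spirit of [13]. Distributed tightening from disturbance samples was proposed in [14].

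#### Contribution

Theorem 1 locates the boundary between classes of networks that admit scalable certificates and classes that do not, in the worst case over graphs of in-degree at most $d$. On one side, an explicit local test is arbitrarily tight. On the other side, every deterministic test of fixed radius needs polynomially many bits per subsystem. This persists on acyclic graphs, where stability is automatic, and for very loose covariance bounds. It follows that $\sqrt d$ is the optimal inflation factor, in the sense of Corollary 1. Theorem 2 shows that sampling avoids the obstruction when there is a fixed decay margin. The boundary itself and the optimal exponents are not determined.

#### Outline

Section II defines distributed tests. Section III constructs a local test and a sampling procedure. Section IV states the lower bounds and the main result, and Section V gives examples. All proofs are in the appendix.

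## II. Preliminaries and problem statement

### A. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\rho(\cdot)$ for the spectral radius. The $i$-th block row of $X$ is $[X]_i$, and $\preceq$ is the semidefinite order. The all-ones vector is $\mathbf 1$, and $\mathcal M=\{1,\dots,M\}$.

### B. Stochastic dynamics and chance constraints

A directed graph $\mathcal G$ on $\mathcal M$ is given by the sets $\mathcal N_i$ of subsystems whose states may enter the update of subsystem $i$. The set $\mathcal N_i$ may contain $i$, and $|\mathcal N_i|\le d$ unless stated otherwise. Communication is bidirectional, so distances refer to the underlying undirected graph.

Under a structured tube controller, the prediction error satisfies

$$e_i(k+1)=\sum_{j\in\mathcal N_i}A_{ij}e_j(k)+w_i(k),\qquad e(0)=0, \tag{1}$$

where $e_i\in\mathbb R^{n_i}$. We call the closed-loop matrix $A$ a *network on* $\mathcal G$.

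**Assumption 1.** The vectors $w_i(k)$ have zero mean and constant covariances $\Sigma_i^w\succ0$. They are uncorrelated over time and between subsystems.

After the local change of coordinates $e_i\mapsto(\Sigma_i^w)^{-1/2}e_i$, we may take $\Sigma_i^w=I$. The local covariances are then

$$\Sigma_i(k)=\sum_{t=0}^{k-1}[A^t]_i[A^t]_i^\top,\qquad \Sigma_i=\lim_{k\to\infty}\Sigma_i(k).$$

All $\Sigma_i$ are finite exactly when $\rho(A)<1$. If $\Sigma_i\preceq\hat\Sigma_i$, Chebyshev's inequality shows that

$$\mathcal R_i=\{e_i: e_i^\top\hat\Sigma_i^{-1}e_i\le n_i/(1-p)\}$$

contains $e_i(k)$ with probability at least $p$ for every $k$. The bounds in [1], [3] are generated by

$$\hat\Sigma_i(k+1)=|\mathcal N_i|\sum_{j\in\mathcal N_i}A_{ij}\hat\Sigma_j(k)A_{ij}^\top+I. \tag{2}$$

### C. Distributed tests

**Definition 1 (Distributed test).** In an $(r,s)$-*test* on $\mathcal G$, each subsystem $j$ holds a label $c_j\in\{0,1\}^s$. Subsystem $i$ reads $[A]_j$ and $c_j$ for all $j$ within distance $r$. It then either rejects or outputs a matrix $\hat\Sigma_i$. Its decision rule is an arbitrary deterministic function, which may depend on $i$ and on $\mathcal G$.

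The test *accepts* $A$ if, for some labels, no subsystem rejects. It is *sound* if, for every network and all labels, the absence of rejections implies $\rho(A)<1$ and $\Sigma_i\preceq\hat\Sigma_i$ for all $i$.

Labels can hold Lyapunov blocks, covariance bounds, multipliers or reduced models of the rest of the network. Finding them is free of cost.

**Remark 1.** Real decision variables are counted by their encoding length. Some such restriction is necessary, since one real number of unlimited precision can encode the entire model.

**Remark 2.** Deterministic iterative algorithms are included. Take as label the transcript of the messages on the links of a subsystem, framing included. Each subsystem checks that its transcripts agree with those of its neighbors and that its own messages follow the algorithm. By induction over the rounds, consistent transcripts are those of the true run. On graphs of bounded degree, a lower bound on $s$ for $r=1$ is therefore a lower bound, up to a constant, on the total traffic over some link.

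### D. Problem statement

**Definition 2.** For $\theta\ge1$ and $g>1$, the class $\mathcal C(\theta,g)$ consists of the networks with

$$\sum_{t=0}^\infty\theta^{2t}[A^t]_i[A^t]_i^\top\preceq gI\qquad\forall i\in\mathcal M. \tag{3}$$

Thus $\mathcal C(1,g)$ contains the networks whose true local covariances are at most $g$ times the noise covariance. For $\theta>1$, the same is required of the inflated network $\theta A$.

A class *admits scalable tests* if there are $r$ and $s$ such that, on every graph of in-degree at most $d$, some sound $(r,s)$-test accepts all its members. We ask for which $(d,\theta,g)$ this is the case.

## III. Distributed synthesis

### A. A local test

Let $V(t)\ge1$ bound, for every $i$, the number of subsystems from which a directed walk of length $t$ leads to $i$. One can always take $V(t)=d^t$. Suppose that

$$\sum_{t=1}^\infty\frac{\theta^{2t}}{V(t)}>g-1. \tag{4}$$

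Choose $t_0$ such that $H:=\sum_{t=1}^{t_0}\theta^{2t}/V(t)>g-1$, and set

$$q=\frac{g-1}{H}<1,\qquad W=g\max_{1\le t\le t_0}V(t).$$

Given $\varepsilon>0$, choose $J\ge1$ with $Wt_0q^J/(1-q)\le\varepsilon$. Subsystem $i$ rejects unless

$$\sum_{t=0}^{t_0}\theta^{2t}[A^t]_i[A^t]_i^\top\preceq gI. \tag{5}$$

Otherwise it outputs $\hat\Sigma_i=\Sigma_i(Jt_0)+\varepsilon I$. This is a $(Jt_0,0)$-test.

**Proposition 1.** Under (4), this test is sound and accepts every member of $\mathcal C(\theta,g)$. Whenever it accepts, $\Sigma_i\preceq\hat\Sigma_i\preceq(1+\varepsilon)\Sigma_i$ for all $i$.

**Remark 3.** The proof bounds the neglected tail of each block row. The joint covariance of $e_{\mathcal N_i}$ is therefore at most its $Jt_0$-step covariance plus $d\varepsilon I$. This covers coupled state constraints and input constraints.

**Remark 4.** If $V$ grows subexponentially, (4) holds for all $g$ and all $\theta>1$. On a chain, $V(t)=2t+1$, and it holds for all $g$ even at $\theta=1$.

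### B. A sampling procedure

Let $n_i\le\bar n$, $\theta>1$ and $\varepsilon,\delta\in(0,1)$. Set

$$\bar t=\left\lceil\frac{\ln(4\bar ngM/\varepsilon)}{2\ln\theta}\right\rceil,\qquad N_s=\left\lceil\frac{24}{\varepsilon^2}\ln\frac{4\cdot9^{\bar n}M}{\delta}\right\rceil.$$

The subsystems run each of the following simulations $N_s$ times for $\bar t$ steps, using independent uniform random signs.

1. They simulate (1) with a random sign in every noise entry. Let $S_i$ be the sample mean of $e_i(\bar t)e_i(\bar t)^\top$.
2. They simulate $f(k+1)=Af(k)$ with a random sign in every entry of $f(0)$. Let $\varphi_i$ be the sample mean of $\|f_i(\bar t)\|^2$.

Subsystem $i$ rejects if $\varphi_i>\varepsilon/(2M)$. Otherwise it outputs $\hat\Sigma_i=(1-\varepsilon)^{-2}S_i$. Each directed coupling carries $2N_s\bar t$ local state vectors.

## IV. Limits of distributed synthesis

### A. Networks without a uniform covariance bound

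Without a restriction such as (3), some labels must be as large as the model, even on a chain.

**Proposition 2.** Consider a bidirectional chain with self-loops and $M=2m+1$ subsystems. The middle subsystem is scalar and the others have two states. Every sound $(r,s)$-test that accepts all nilpotent networks with entries in $\{0,\pm1\}$ satisfies $(s+1)(2r+1)\ge m$.

### B. Main result

Define

$$\gamma=\frac{\sqrt{d(1-1/g)}}{\theta},\qquad \tau=\log_d\gamma. \tag{6}$$

**Theorem 1.** Let $d\ge2$, $\theta\ge1$ and $g>1$.

(a) Let $\gamma<1$. For every $\varepsilon>0$ there is $r=r(d,\theta,g,\varepsilon)$ with the following property. On every graph of in-degree at most $d$, and for all subsystem dimensions, a sound $(r,0)$-test accepts every member of $\mathcal C(\theta,g)$ with $\hat\Sigma_i\preceq(1+\varepsilon)\Sigma_i$.

For $\gamma>1$, each of the following statements holds on a sequence of graphs with $M\to\infty$, scalar subsystems, and in- and out-degrees at most $d$.

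(b) Every sound $(r,s)$-test that accepts all of $\mathcal C(\theta,g)$ satisfies

$$(s+1)(2d+1)^r\ge M^{\tau/3}.$$

(c) The graphs are acyclic, and every sound $(r,s)$-test that accepts all of $\mathcal C(\theta,g)$ with outputs $\hat\Sigma_i\le2^{M^{\tau/6}}$ satisfies

$$(s+1)(2d+1)^r\ge M^{\tau/6}.$$

(d) If $\theta=1$, every sound $(r,s)$-test that accepts all of $\mathcal C(1,g)$ satisfies, with $c=c(d,g)>0$,

$$(s+1)(2d+1)^r\ge\frac{c\sqrt M}{(\ln M)^{3/2}}.$$

Parts (b) and (d) use soundness only through the implication $\rho(A)<1$. They therefore apply to distributed stability conditions as well.

**Corollary 1.** The class $\mathcal C(1,g)$ admits scalable tests if $g<d/(d-1)$ and does not if $g>d/(d-1)$. Moreover, $\mathcal C(\theta,g)$ admits scalable tests for every $g$ if and only if $\theta\ge\sqrt d$.

Both statements follow from Theorem 1 and (6). In particular, for $\theta<\sqrt d$, no scalable method succeeds whenever the network inflated by $\theta$ has bounded local covariances.

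**Remark 5.** For scalar subsystems and Gaussian noise, $[-\ell,\ell]$ is a PRS of level $p$ exactly when $\Sigma_i\le\ell^2/\chi_1^2(p)$, where $\chi_1^2(p)$ is the chi-squared quantile. Certifying a PRS directly, without passing through covariances, does not avoid the lower bounds.

**Remark 6.** In [1], neighborhoods are symmetric and contain $i$. With that convention, the graphs in Theorem 1(b) have $|\mathcal N_i|\le2d+1$. For symmetric neighborhoods of size at most $\Delta\ge5$, the critical inflation therefore lies between $\sqrt{\lfloor(\Delta-1)/2\rfloor}$ and $\sqrt\Delta$.

The situation changes if a small probability of error is allowed.

**Theorem 2.** Let $\theta>1$ and $n_i\le\bar n$. For every network $A$, stable or not, the procedure of Section III-B has both of the following properties with probability at least $1-\delta$.

(i) If no subsystem rejects, then $\rho(A)<1$ and $\Sigma_i\preceq\hat\Sigma_i\preceq(1+\varepsilon)(1-\varepsilon)^{-2}\Sigma_i$ for all $i$.

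(ii) If $A\in\mathcal C(\theta,g)$, no subsystem rejects.

Fix all parameters except $M$, and let the entries of $A$ be binary fractions of fixed length. Exact simulation then uses $O(\log M)$ bits per number and $O(\log^3M)$ bits per link. The networks used for Theorem 1(b) have such entries. For $\theta>1$ and $\gamma>1$, deterministic guarantees thus require polynomial communication, while polylogarithmic communication gives confidence $1-\delta$.

## V. Examples

All values in this section are computed in closed form.

Take two scalar subsystems with

$$A=\tfrac12\begin{bmatrix}1&-1\\1&-1\end{bmatrix}.$$

Since $A^2=0$, both variances equal $3/2$. Recursion (2) becomes $\hat\Sigma_i(k+1)=\hat\Sigma_i(k)+1$ and diverges. The test of Section III-A applies with $d=2$, $\theta=1$, $g=3/2$ and $t_0=2$, and it returns $3/2+\varepsilon$.

Next let $d=3$, for which the threshold at $\theta=1$ is $g=3/2$. For $g=1.4$ we have $1/3+1/9>0.4$. Checking (5) with $t_0=2$ therefore certifies stability of every member of the class, whatever its size.

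For $g=1.6$, the exact Gaussian tightening of each local state is less than $27\%$ above the one-step tightening. Nevertheless, every sound test of fixed radius and label size fails to give any finite tightening for some member of this class.

## VI. Conclusion

Off the curve $\gamma=1$, the sign of $\gamma-1$ decides whether local covariances can be certified at a cost independent of the network size. The square root of the in-degree, which appears in block diagonal covariance recursions, limits every deterministic distributed method with bounded communication. Graphs of slow growth and randomized guarantees both avoid this limit when there is a decay margin. It remains open what happens at $\gamma=1$, what the optimal label size is for $\gamma>1$, and whether $\mathcal C(1,g)$ is hard on low-dimensional lattices for large $g$.

## Appendix

### A. Auxiliary lemmas

Let $\omega,\omega^1,\omega^2,\dots$ be independent vectors of independent uniform signs, and let $u\ne0$. We use three standard facts.

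- **(F1)** For $t>0$, $\mathbb P(u^\top\omega\ge t)\le\exp(-t^2/(2\|u\|^2))$ [16].
- **(F2)** There is a set of at most $9^n$ unit vectors $\xi\in\mathbb R^n$ such that $\|X\|\le2\max_\xi|\xi^\top X\xi|$ for every symmetric $X$ [16].
- **(F3)** For $0<\eta\le1/2$, the mean of $(u^\top\omega^l)^2$ over $l=1,\dots,N_s$ differs from $\|u\|^2$ by more than $\eta\|u\|^2$ with probability at most $2e^{-N_s(\eta^2/4-\eta^3/6)}\le2e^{-N_s\eta^2/6}$ [15].

**Lemma 1 (Splicing).** Let $\mathcal A\subset\mathcal M$. Let $\mathcal I$ be the set of nodes outside $\mathcal A$ that are adjacent to $\mathcal A$, and let $\mathcal U$ be the set of nodes within distance $r$ of $\mathcal I$.

Let $\mathcal K$ be a set of binary words, and let $A(a,b)$, $a,b\in\mathcal K$, be networks on $\mathcal G$. Assume that each block row in $\mathcal A$ depends on at most one symbol of $a$ and not on $b$. Assume that each other block row depends on at most one symbol of $b$ and not on $a$.

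Suppose that an $(r,s)$-test accepts every $A(a,a)$, and fix accepting labels for each. If $(s+1)|\mathcal U|<\log_2|\mathcal K|$, the test accepts some $A(a,b)$ with $a\ne b$. Each subsystem then gives the output it gave for $A(a,a)$ or for $A(b,b)$.

*Proof.* The labels and block rows on $\mathcal U$ take at most $2^{(s+1)|\mathcal U|}$ joint values. Hence they coincide for some $A(a,a)$ and $A(b,b)$ with $a\ne b$. Label $A(a,b)$ as $A(a,a)$ on $\mathcal A$ and as $A(b,b)$ elsewhere.

Every path between $\mathcal A$ and its complement meets $\mathcal I$. A node of $\mathcal A$ therefore reads only nodes of $\mathcal A\cup\mathcal U$, and sees what it saw in $A(a,a)$. Likewise, every other node sees what it saw in $A(b,b)$. ∎

If in- and out-degrees are at most $d$, then $|\mathcal U|\le(2d+1)^r|\mathcal I|$.

**Lemma 2 (Gilbert–Varshamov bound).** Let $n\ge20$. Every set containing at least half of $\{\pm1\}^n$ has a subset $\mathcal K$ with $\log_2|\mathcal K|\ge n/8$ and pairwise Hamming distances at least $n/4$.

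*Proof.* By (F1), a Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ words. Greedy selection gives at least $\frac12e^{n/8}\ge2^{n/8}$ words. ∎

### B. Proof of Proposition 1

Every member of $\mathcal C(\theta,g)$ satisfies (5), so it is accepted.

Now let $A$ be any network that satisfies (5) for all $i$. Put $x(k)=A^kx(0)$ and $\nu(k)=\max_j\|x_j(k)\|^2$. The row $[A^t]_i$ has at most $V(t)$ nonzero blocks. For a unit vector $\xi$ and $1\le t\le k$, the Cauchy–Schwarz inequality gives

$$|\xi^\top x_i(k)|^2\le\|\xi^\top[A^t]_i\|^2\,V(t)\,\nu(k-t). \tag{7}$$

Taking $t=k$ and using (5) shows $\nu(k)\le W\nu(0)$ for $k<t_0$.

For $k\ge t_0$, multiply (7) by $\theta^{2t}/V(t)$ and sum over $t=1,\dots,t_0$. The term $t=0$ in (5) equals $I$, so

$$H|\xi^\top x_i(k)|^2\le(g-1)\max_{1\le t\le t_0}\nu(k-t).$$

Thus $\nu(k)\le q\max_{1\le t\le t_0}\nu(k-t)$. By induction, $\nu(k)\le Wq^{\lfloor k/t_0\rfloor}\nu(0)$, and hence $\rho(A)<1$.

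Since $\nu(0)\le\|x(0)\|^2$, we also have $\|[A^k]_i\|^2\le Wq^{\lfloor k/t_0\rfloor}$. Therefore

$$0\preceq\Sigma_i-\Sigma_i(Jt_0)\preceq\frac{Wt_0q^J}{1-q}I\preceq\varepsilon I.$$

Together with $I\preceq\Sigma_i$, this gives $\Sigma_i\preceq\hat\Sigma_i\preceq(1+\varepsilon)\Sigma_i$. ∎

### C. Proof of Proposition 2

Number the subsystems $-m,\dots,m$, and let $a,b\in\{0,1\}^m$. Subsystem $j>0$ has states $(p_j,q_j)$ with noise-free dynamics

$$p_j^+=p_{j-1},\qquad q_j^+=q_{j+1}+a_jp_j,\qquad q_{m+1}=0.$$

The left half is the mirror image, with $b$ in place of $a$. The middle subsystem satisfies $p_0^+=q_1-q_{-1}$. For $k\ge2m$ this gives

$$p_0(k+1)=\sum_{j=1}^m(a_j-b_j)\,p_0(k-2j).$$

If $a=b$, every trajectory vanishes in finite time, so the network is nilpotent.

Otherwise, let $l$ be the largest index with $a_l\ne b_l$. The monic polynomial

$$z^{2l+1}-\sum_{j\le l}(a_j-b_j)z^{2(l-j)}$$

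has constant term $\pm1$, and hence a root $z$ with $|z|\ge1$. Setting $p_0(k)=z^k$ determines an exponential solution of the whole chain, so $z$ is an eigenvalue.

Apply Lemma 1 with $\mathcal A=\{1,\dots,m\}$, $|\mathcal U|\le2r+1$ and $|\mathcal K|=2^m$. ∎

### D. Proof of Theorem 1

For $V(t)=d^t$, condition (4) is equivalent to $\gamma<1$. Part (a) therefore follows from Proposition 1.

From now on $\gamma>1$, so $0<\tau<1/2$. Let $h$ be a large integer and $m=d^h$. Implicit constants depend only on $d,\theta,g$. A weight on an edge $j\to i$ is the entry $A_{ij}$.

#### Multipliers

A *multiplier* for $F\in\{\pm1\}^{m\times m}$ has $m$ inputs and $m$ outputs, connected as follows.

- Input $k$ is the root of a complete $d$-ary tree of depth $h$, directed away from the root, with leaves $(j,k)$, $j=1,\dots,m$. All these out-trees order their leaves in the same way.
- Output $j$ is the root of a complete $d$-ary tree of depth $h$, directed toward the root, with leaves $(j,k)'$, $k=1,\dots,m$.
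- The edge $(j,k)\to(j,k)'$ has sign $F_{jk}$. All tree edges are positive.

A multiplier has at most $4m^2$ nodes. There is exactly one path from each input to each output, and it has length $2h+1$.

#### The networks for (b) and (c)

Choose a binary fraction $\mu$ with $1<d\mu\le\gamma$ such that $\tau'=\log_d(d\mu)$ satisfies $3/\tau'\le3/\tau+1$. All edges will have weight $\pm\mu$, and are positive unless stated otherwise. Let $\Lambda$ be the least integer with

$$(d\mu)^\Lambda\ge4d^{3h+4}. \tag{8}$$

Put $L=\Lambda-4h-4$ and $N=d^L$. Since $\tau'<1/2$, we have $L\ge1$. Minimality of $\Lambda$ gives $L=O(h)$ and $N=O(m^{3/\tau-3})$.

An *address* is a word $y\in\{1,\dots,d\}^L$. We read $a\in\{\pm1\}^{Nm^2}$ as one matrix $F_y^a\in\{\pm1\}^{m\times m}$ for each address. Let $\mathcal K\subset\{\pm1\}^{Nm^2}$ be given by Lemma 2. For $a,b\in\mathcal K$, a *stage* starts with $Nm$ ports $(y,k)$ and has two parts.

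*Comparison.* For each $y$, port $(y,k)$ feeds input $k$ of a multiplier for $F_y^a$ and of a multiplier for $F_y^b$. Their outputs $j$ feed input $j$ of a third multiplier, for $(F_y^b)^\top$, with weights $-\mu$ and $+\mu$, respectively. This part has depth $4h+4$. At address $y$ its transfer matrix is

$$\mu^{4h+4}(F_y^b)^\top(F_y^b-F_y^a). \tag{9}$$

*Mixing.* The outputs of the third multipliers form layer $0$ of a butterfly network. For $l=1,\dots,L$, node $(y,k)$ of layer $l$ is fed by the $d$ nodes $(y',k)$ of layer $l-1$ for which $y'$ agrees with $y$ outside digit $l$. For each $k$, the transfer matrix of this part is $\mu^L\mathbf 1\mathbf 1^\top$.

For (b), use one stage and identify its last layer with its ports. For (c), connect $R=\lceil\sqrt m\rceil$ identical stages in series, the last layer of each serving as the ports of the next. This graph is acyclic. Put $R=1$ in case (b), and call the network $A(a,b)$ in both cases.

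All in- and out-degrees are at most $d$, and

$$M\le RNm(12m+L)+Nm=O(m^{3/\tau-1/2}).$$

In particular,

$$M^{\tau/3}=o(m). \tag{10}$$

#### Equal words give members of the class

Let $A=A(a,a)$ and $\lambda=\sqrt d\,\mu$. We claim that

$$\|[A^t]_i\|\le\lambda^t\qquad\text{for all }i,t. \tag{11}$$

The row vector $[A^t]_i$ is supported on one layer. Multiplying it by $A$ moves it one layer backward. It suffices to show that each such step multiplies its norm by at most $\lambda$.

Each layer matrix of the comparison part has either at most one nonzero entry per row and at most $d$ per column, or the transposed pattern. Its spectral norm is therefore at most $\lambda$.

Consider next the first backward crossing of a mixing layer with index $l$. No earlier step has changed digit $l$ of the address, so all nodes in the support share that digit. Their sets of in-neighbors are then disjoint and have size $d$. The step multiplies the norm by exactly $\lambda$.

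Between two crossings with the same index $l$, the vector passes through a complete comparison part. By (9) with $a=b$, it is zero afterward. This proves (11).

Finally, $\theta^2\lambda^2\le\theta^2\gamma^2/d=1-1/g$. Summing the geometric series gives $A(a,a)\in\mathcal C(\theta,g)$.

#### Different words give amplification

Let $a\ne b$. A stage maps the port vector $\mathbf 1\otimes v$, which is the same at every address, to $\mathbf 1\otimes Qv$, where

$$Q=\mu^\Lambda\sum_y(F_y^b)^\top(F_y^b-F_y^a).$$

Each position in which $a$ and $b$ differ contributes $2\mu^\Lambda$ to $\operatorname{tr}Q$, and the other positions contribute zero. Thus $\operatorname{tr}Q\ge\mu^\Lambda Nm^2/2$. By (8),

$$\rho(Q)\ge\frac{\operatorname{tr}Q}{m}\ge\tfrac12(d\mu)^\Lambda d^{-3h-4}\ge2.$$

In case (b), every eigenvalue of $Q$ is an eigenvalue of $A(a,b)^\Lambda$. Hence $\rho(A(a,b))>1$.

In case (c), take a dominant, possibly complex, eigenvector $v$ of $Q$ with $\max_k|v_k|=1$. Then $\|\mathbf 1\otimes v\|^2\le Nm$. After $R\Lambda$ steps, some node $i$ of the last layer has modulus at least $2^R$. For large $h$, this gives

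$$\Sigma_i\ge\|[A(a,b)^{R\Lambda}]_i\|^2\ge\frac{4^R}{Nm}>2^R\ge2^{M^{\tau/6}}. \tag{12}$$

Here we used (10) and the fact that $N$ is polynomial in $m$.

#### Proof of (b) and (c)

Let $\mathcal A$ consist of all nodes of the multipliers for the matrices $F_y^a$. Then $\mathcal I$ consists of the ports of the stages and the inputs of the third multipliers, so $|\mathcal I|=2NmR$. Each row depends on at most one symbol, as Lemma 1 requires. In case (c), fix accepting labels whose outputs obey the stated bound.

The conclusion of Lemma 1 would contradict soundness, by instability in case (b) and by (12) in case (c). Therefore

$$(s+1)(2d+1)^r\,2NmR\ge\log_2|\mathcal K|\ge Nm^2/8.$$

Thus $(s+1)(2d+1)^r\ge m/(16R)$. By (10), this proves (b) and (c) for all large $h$.

#### The base network for (d)

Let $F$ be a uniformly random symmetric $m\times m$ sign matrix. For a unit vector $\xi$, the form $\xi^\top F\xi$ is a sum of independent signs whose squared coefficients total at most $2$. By (F1) and (F2),

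$$\mathbb P(\|F\|>8\sqrt m)\le2\cdot9^me^{-4m}\le\tfrac12.$$

Apply Lemma 2 to the upper triangles. We obtain symmetric sign matrices $F^a$, $a\in\mathcal K$, with

$$\log_2|\mathcal K|\ge m^2/16,\qquad\|F^a\|\le8\sqrt m,\qquad\|F^a-F^b\|_F^2\ge m^2/2\quad(a\ne b).$$

The base network $B=B(a,b)$ has $m$ ports and two multipliers, for $F^a$ and $F^b$. Port $k$ feeds input $k$ of both with weight $1$. Out-tree edges have weight $1$, middle edges have weight $\pm1$, and in-tree edges have weight $d^{-1/2}$. The outputs $j$ feed port $j$ with weights $+2$ and $-2$, respectively.

A round trip has length $\Lambda_0=2h+3$ and transfer matrix $2(F^a-F^b)/\sqrt m$. For $a\ne b$, this symmetric $m\times m$ matrix has squared Frobenius norm at least $2m$. Its spectral radius is at least $\sqrt2$, so $\rho(B)>1$.

For $a=b$, write $F=F^a$ and follow $[B^u]_i$ backward. Until it first reaches the ports, its norm is $1$. Indeed, in-tree and middle steps preserve the norm, and the leaves reached belong to distinct out-trees.

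Let $p$ be the resulting unit vector on the ports. In the next round, the squared norm is $8$ until the out-trees are entered. Consider a node of out-tree $k$ whose leaves are $(j,k)$, $j\in\mathcal J$. Its entry is

$$\pm2m^{-1/2}\sum_{j\in\mathcal J}p_jF_{jk}.$$

On each layer, the sets $\mathcal J$ partition $\{1,\dots,m\}$ in the same way for all $k$. The squared norm is therefore at most $8\|F\|^2/m\le512$. At the ports, the two multipliers cancel. Hence

$$\|[B^u]_i\|^2\le512\ \text{ for all }u,\qquad B^u=0\ \text{ for }u\ge2\Lambda_0. \tag{13}$$

#### Proof of (d)

Choose $\gamma_0\in(1,\gamma)$ and put $\beta=\gamma_0^2/d$. Since $\theta=1$, we have $1/(1-\beta)<g$.

Let $\ell$ and $N=d^L$ now be parameters to be chosen, and set $\eta=\gamma_0^{-\ell}$. Define the de Bruijn averaging matrix $P$ by

$$(Px)(y_1,\dots,y_L)=\frac1d\sum_{c=1}^dx(y_2,\dots,y_L,c).$$

It has $d$ nonzero entries in every row and column, and $P\mathbf 1=\mathbf 1$. Each row of $P^v$ has squared norm $\max\{d^{-v},1/N\}$.

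Replace each node $i$ of $B$ by bundles $(i,0),\dots,(i,\ell)$ of $N$ nodes. Bundle $(i,0)$ is fed by bundle $(j,\ell)$ through $\eta B_{ij}I$. For $l\ge1$, bundle $(i,l)$ is fed by bundle $(i,l-1)$ through $\gamma_0P$. The resulting network $A(a,b)$ has in- and out-degrees at most $d$.

Suppose that $Bx=zx$ with $|z|>1$, and let $\zeta^{\ell+1}=z$. The vector equal to $(\gamma_0/\zeta)^lx_i\mathbf 1$ on bundle $(i,l)$ is an eigenvector of $A(a,b)$ with eigenvalue $\zeta$. Hence $A(a,b)$ is unstable for $a\ne b$.

Now let $a=b$. Going back $t$ steps from a node crosses $u$ base edges and $v=t-u$ averaging edges. Here $u$ is determined by $t$ and the starting node, and $v\le\ell(u+1)$. The corresponding row of $A^t$ is $\eta^u\gamma_0^v$ times the Kronecker product of a row of $B^u$ and a row of $P^v$. Since $\eta^u\gamma_0^v\le\gamma_0^\ell$, its squared norm is at most

$$\|[B^u]_i\|^2\left(\eta^{2u}\beta^v+\gamma_0^{2\ell}/N\right).$$

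Each value of $u$ occurs for at most $\ell+1$ values of $t$. Using $\|[B^0]_i\|=1$ and (13), every local variance is at most

$$\frac1{1-\beta}\left(1+\frac{512\,\eta^2}{1-\eta^2}\right)+\frac{1024\,\Lambda_0(\ell+1)\gamma_0^{2\ell}}{N}.$$

Fix $\ell$, independently of $h$, so that the first term is less than $g$. Then take the least $L\ge1$ for which the sum is at most $g$. This gives $A(a,a)\in\mathcal C(1,g)$, with $N=O(h)$ and $M=O(hm^2)$.

Apply Lemma 1 with $\mathcal A$ consisting of all bundles of the multiplier for $F^a$. The set $\mathcal I$ consists of the first and last bundles of the ports, so $|\mathcal I|=2mN$. Soundness forces

$$(s+1)(2d+1)^r\ge\frac{m}{32N}.$$

Since $m=\Omega(\sqrt{M/h})$, $N=O(h)$ and $h\le\log_2M$, part (d) follows. ∎

### E. Proof of Theorem 2

The simulated vectors $e_i(\bar t)$ and $f_i(\bar t)$ are linear images of vectors of random signs. The first has covariance $\Sigma_i(\bar t)\succeq I$.

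Apply (F3) with $\eta=\varepsilon/2$ to $\xi^\top\Sigma_i(\bar t)^{-1/2}e_i(\bar t)$ for every $\xi$ in the set from (F2), and to every entry of $f_i(\bar t)$. The total failure probability is at most $4M9^{\bar n}e^{-N_s\varepsilon^2/24}\le\delta$. Outside the failure event, for all $i$,

$$(1-\varepsilon)\Sigma_i(\bar t)\preceq S_i\preceq(1+\varepsilon)\Sigma_i(\bar t),\qquad \tfrac12\|[A^{\bar t}]_i\|_F^2\le\varphi_i\le2\|[A^{\bar t}]_i\|_F^2.$$

If no subsystem rejects, then $\|A^{\bar t}\|^2\le2\sum_i\varphi_i\le\varepsilon<1$. Thus $\rho(A)<1$, and

$$\Sigma_i=\sum_{t=0}^{\bar t-1}[A^t]_i\Big(\sum_{j=0}^\infty A^{j\bar t}(A^{j\bar t})^\top\Big)[A^t]_i^\top\preceq\frac{\Sigma_i(\bar t)}{1-\varepsilon}\preceq\hat\Sigma_i\preceq\frac{1+\varepsilon}{(1-\varepsilon)^2}\Sigma_i.$$

This proves (i).

If $A\in\mathcal C(\theta,g)$, then (3) gives $\|[A^{\bar t}]_i\|_F^2\le\bar ng\theta^{-2\bar t}\le\varepsilon/(4M)$. Hence $\varphi_i\le\varepsilon/(2M)$ for all $i$, which proves (ii). ∎
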